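# THE PRICE OF EVALUATING AN AGENT: WHAT IT MUST COST, AND WHY PREDICTION ALONE PAYS AT MOST DOUBLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator can skip tasks, abandon partial runs at random, and still estimate an agent's success rate without bias. How far can this reduce the cost, and what must the evaluator know to obtain the reduction? We answer both questions for arbitrary trajectory distributions, with bounds that do not depend on the horizon. The answers rest on one statistic of a partial run, its *clock*, which is the running sum of stage cost divided by predicted outcome variance. Keeping a run alive with probability inversely proportional to the square root of its clock matches the variance of any unbiased adaptive evaluator at no more than twice its cost. The competitor may know the entire trajectory distribution, whereas the clock uses only the conditional success probabilities. No evaluator given only those probabilities can improve the factor two. Under a mild tail condition, the clock also determines, up to universal constants, the least cost of reaching a given accuracy and confidence among all evaluators, biased or not. Finally, we show that the predictor can be learned during evaluation at a lower-order additional cost, whose dependence on the size of the predictor class is optimal.

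## 1 INTRODUCTION

Most of the cost of an agent benchmark is spent inside long trajectories, often after the outcome has become fairly clear. Outcome predictors can identify such trajectories (Shi et al., 2026). The ACES framework (Anonymous, 2026) makes their use statistically sound by randomizing task selection and stopping and then applying an inverse-probability correction.

ACES formulates an oracle program for its policy and determines when stopping gives some improvement over task selection. It does not determine the size of the improvement, or whether a different kind of evaluator could do much better. Its program is also a planning problem. The value of one more stage depends on when later stages will become informative and on what they will cost, and an outcome predictor reports neither.

This leaves three questions. What is the least cost at which a given agent can be evaluated? How much is lost by using predictions without planning? How much more is lost when the predictions must be learned?

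Let $p_s$ be the conditional success probability after stage $s$, and let $c_s$ be the cost of the next stage. Our answers are expressed through

$$A_s=\sum_{j\le s}\frac{c_j}{p_j(1-p_j)},\qquad \Gamma=\mathbb E\sum_s (p_{s+1}-p_s)^2\sqrt{A_s}.\tag{1}$$

We call $A_s$ the *clock*. Ma and Tzamos (2023) used a sum of this form for a supermartingale version of the ski-rental problem. We show that it governs the statistical cost of evaluation.

- **Prediction replaces planning.** The policy $Q_s\propto A_s^{-1/2}$ matches the variance of every unbiased adaptive evaluator at no more than twice the cost, for every agent and every benchmark size (Theorem 1).
- **The cost of evaluation.** Let $\bar C$ be the mean cost of a complete run. Under a mild tail condition, accuracy $w$ at confidence $1-\alpha$ costs $\Theta\big((\Gamma^2/w^2+\bar C/w)\log(1/\alpha)\big)$. We also identify the exact leading term (Theorem 2).
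- **Learned predictors.** An evaluator that is valid for every agent keeps the factor two in the leading term while learning its predictor, and it tolerates misspecification (Theorem 3).
- **Sharpness.** Neither the factor two nor the order of the learning cost can be improved (Theorem 4).

## 2 Problem setup: All Adaptive Evaluators

We use the trajectory model of ACES. A run reveals $H_0,H_1,\dots,H_T$, where $T\ge1$ may be random, and $\mathcal H_s$ denotes the history through stage $s$. The task description $H_0$ is free. Extending an unfinished history $\mathcal H_s$ by one stage has a known price $c_s=c(\mathcal H_s)>0$, as when a stage is one token or one action. The last observation marks the run as finished and contains the outcome $Y\in\{0,1\}$.

The set of histories is finite but arbitrarily large. A *law* $P$ is any distribution on complete runs, and the target is $\mu=\mathbb E[Y]$. Sums over stages range over $0\le s<T$. We write

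$$S=\sum_s c_s,\qquad \bar C=\mathbb E[S],\qquad p_s=\mathbb E[Y\mid\mathcal H_s],$$

$$r_s=p_s(1-p_s),\qquad \Delta_s=p_{s+1}-p_s,\qquad v_s=\mathbb E[\Delta_s^2\mid\mathcal H_s].$$

We set $c/0=\infty$ and drop any term that has a factor $v_s=0$. Thus $\Gamma=\mathbb E\sum_s v_s\sqrt{A_s}$. On unfinished histories of probability zero we put $p_s=1/2$.

An *evaluator* is any randomized procedure that views tasks, buys stages of their runs one at a time, and halts almost surely with an estimate $\hat\mu$. It may pause and resume runs, learn across runs, and use any estimator. It cannot fork a run. We consider two requirements, each imposed under every law.

- An evaluator on $n$ tasks is **unbiased** if $\mathbb E[\hat\mu]=\mu$.
- An evaluator with an unlimited supply of tasks is **$(w,\alpha)$-accurate** if $\Pr(|\hat\mu-\mu|\le w)\ge1-\alpha$.

Throughout, $0<w\le1$, $0<\alpha\le1/4$, and $\ell=\log(3/\alpha)$. Let $\mathrm{OPT}(P,w,\alpha)$ be the infimum of the expected cost under $P$ over all $(w,\alpha)$-accurate evaluators. An evaluator in this infimum may be tailored to $P$, but it must remain valid when the true law is different.

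## 3 The Clock Evaluator

A *predictor* $f$ assigns $f_s=f(\mathcal H_s)\in[0,1]$ to each unfinished history, with $f_T=Y$. Its clock is $A_s^f=\sum_{j\le s}c_j/\{f_j(1-f_j)\}$. Given $\lambda>0$ and a floor $\epsilon\in(0,1]$, the *clock policy* reaches stage $s+1$ with cumulative probability

$$Q_s=\min\Big\{1,\ \max\big\{\epsilon,\ (\lambda A_s^f)^{-1/2}\big\}\Big\},\qquad Q_{-1}=1.\tag{2}$$

### 3.1 What to Evaluate

A task is started with probability $Q_0$. Before clipping, this is proportional to the predicted standard deviation of its outcome divided by the square root of the cost of its first stage. No forecast of the length of the run is needed.

### 3.2 When to Stop

After stage $s$, the run continues with probability $Q_s/Q_{s-1}$. The clock never decreases, so this is a valid probability. The clock advances quickly when the predictor is confident and slowly when the outcome is in doubt.

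### 3.3 How to Estimate

Let $R_s$ indicate that stage $s$ was observed. We average the ACES score

$$\psi=f_0+\sum_s\frac{R_{s+1}}{Q_s}(f_{s+1}-f_s)\tag{3}$$

over tasks. It is unbiased for every predictor and every law. Algorithm 1 in Appendix A also learns $f$, chooses $\lambda$ and $\epsilon$, and sets the number of tasks.

## 4 Theoretical Investigation

The following two assumptions are in force throughout.

**Assumption 1** (Independent runs)**.** The complete runs of different tasks are independent with common law $P$.

**Assumption 2** (Outcomes require verification)**.** Changing the outcome in the last observation of a complete run gives another possible run.

Assumption 2 concerns the laws under which an evaluator must be valid. It does not restrict $P$, which may give the changed run probability zero.

**Theorem 1** (Prediction pays at most double)**.** *Fix a law $P$, a number of tasks $n\ge1$, and any unbiased evaluator $\mathcal E$. There are $\lambda,\epsilon>0$ such that, under $P$, the clock evaluator with predictor $p$ on the same $n$ tasks satisfies*

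$$\mathrm{Var}(\hat\mu_{\rm clock})\le\mathrm{Var}(\hat\mu_{\mathcal E}),\qquad \mathbb E[\mathrm{cost}_{\rm clock}]\le2\,\mathbb E[\mathrm{cost}_{\mathcal E}].$$

*If $\mathcal E$ uses an ACES policy with a given floor, the clock can use the same floor. The theorem also holds with variance replaced by mean squared error about the full-benchmark score $n^{-1}\sum_iY_i$.*

We next remove the unbiasedness requirement. A *profile* is a process $q_s=q(\mathcal H_s)\ge0$ that is nonincreasing along every run. Define

$$\Gamma_*^2=\inf_{q}\ \Big(\mathbb E\sum_s v_s/q_s\Big)\Big(\mathbb E\sum_s c_sq_s\Big),\tag{4}$$

where the infimum is over strictly positive profiles. This is the value of the planning problem, while $\Gamma$ is a plain average over trajectories.

**Theorem 2** (The cost of evaluation)**.** *Every law satisfies $\Gamma\le\Gamma_*\le\sqrt2\,\Gamma$. Put $z=\sqrt{1+2\log(1/(2\alpha))}-1$. For every $\gamma\in(0,1]$,*

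$$\frac{z^2}{w^2}\Big((1-\gamma)\Gamma_*-\frac2\gamma\sqrt{\bar Cw}\Big)_+^2\ \le\ \mathrm{OPT}(P,w,\alpha)\ \le\ \frac{2\ell}{w^2}\Big((1+\gamma)\Gamma_*+\frac8\gamma\sqrt{\bar Cw}\Big)^2.\tag{5}$$

*If $w\le\bar C^2/(48\,\mathbb E[S^2])$, then, up to universal constant factors,*

$$\mathrm{OPT}(P,w,\alpha)\ \asymp\ \Big(\frac{\Gamma^2}{w^2}+\frac{\bar C}{w}\Big)\log\frac1\alpha.\tag{6}$$

Since $z^2\sim2\ell$, Equation (5) gives $\mathrm{OPT}\sim2\Gamma_*^2\ell/w^2$ whenever $\alpha\to0$ and $\bar Cw/\Gamma^2\to0$. The first term in (6) pays for averaging out the agent's randomness. The second pays for checking the predictions against completed runs, and it remains even when the predictions are perfect.

We now replace $p$ by a predictor learned from a finite class $\mathcal F$, with $d=\log|\mathcal F|$. Let $\mathsf h^2(a,a')=1-\sqrt{aa'}-\sqrt{(1-a)(1-a')}$ be the squared Hellinger distance between Bernoulli laws.

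**Assumption 3** (An approximately correct predictor)**.** Some $f^\circ\in\mathcal F$ satisfies $\mathbb E[\mathsf h^2(f^\circ_\tau,p_\tau)]\le\zeta$ for every stopping time $\tau\le T$.

**Theorem 3** (Learning the clock)**.** *Algorithm 1 is $(w,\alpha)$-accurate for all inputs $\mathcal F$, $C>0$, and $\zeta\ge0$. Suppose that $\bar C\le C$ and that Assumption 3 holds. Then, for a universal constant $\kappa$ and every $\gamma\in(0,1]$, its expected cost, including learning, is at most*

$$\frac{4\ell}{w^2}\Big((1+\gamma)\Gamma_*+\frac\kappa\gamma\sqrt{C\beta}\Big)^2,\qquad \beta=\zeta+w\sqrt{1+d/\ell}.\tag{7}$$

The cost is therefore at most $(2+o(1))\,\mathrm{OPT}$ when $\alpha\to0$ and $C\beta/\Gamma^2\to0$. With $\zeta=0$ and $C=O(\bar C)$, it is always

$$O\Big(\frac{\Gamma^2\ell}{w^2}+\frac{\bar C\ell}{w}+\frac{\bar C\sqrt{d\ell}}{w}\Big).\tag{8}$$

The first two terms match (6). The last result shows that the third term and the factor two are both necessary.

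**Theorem 4** (Sharpness)**.** *Let $\rho<2$. In (a) and (b), every law in the family has $p_s=1/2$ for all $s<T$, so the evaluator may be told the exact predictor.*

*(a) For every $n$ there are a family of laws and numbers $\sigma^2,B$ with the following properties. Each law admits an unbiased evaluator on $n$ tasks with variance at most $\sigma^2$ and expected cost at most $B$. Any single unbiased evaluator on $n$ tasks with variance at most $\sigma^2$ throughout the family has expected cost above $\rho B$ on some member.*

*(b) For all sufficiently small $w,\alpha$ there is a family, with $S$ bounded in terms of $\rho$ alone, such that every $(w,\alpha)$-accurate evaluator has expected cost above $\rho\,\mathrm{OPT}(P,w,\alpha)$ on some member $P$.*

*(c) Let $\alpha\le1/50$, and let $D$ be an integer with $\ell\le D\le\ell/(26w)^2$. There is a class $\mathcal F$ of size $2^D$ such that every $(w,\alpha)$-accurate evaluator has expected cost at least $\bar C\sqrt{D\ell}/(208w)$ under some law with $p\in\mathcal F$ and $\Gamma=0$.*

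**Remark 1** (Restricted information)**.** The observations $H_s$ may be features of the transcript, or the discretized scores of a fitted model. Then $p_s$ is the success probability given those summaries, and the theorems compare against every evaluator that sees the same summaries.

## 5 How much can early stopping save?

**Exponential decay.** ACES illustrates its criterion with a fixed length $T$, unit costs, and $r_s=r_0e^{-\nu s/T}$. It finds that stopping helps once $\nu$ exceeds roughly one. For $1\ll\nu\ll T$, the sums above give

$$\Gamma_*\sim\sum_s\sqrt{v_s}\sim2\sqrt{r_0T/\nu},\qquad \Gamma\sim\sqrt{r_0T/\nu}\int_0^1\sqrt{1/x-1}\,dx=\frac\pi2\sqrt{r_0T/\nu}.$$

Without stopping, the product in (4) is $r_0T$. At high accuracy and confidence, the largest saving available to any evaluator is thus a factor of about $\nu/4$. The clock profile has product at most $2\Gamma^2$, so here it is within about $\pi^2/8\approx1.23$ of the optimum.

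**Simpler rules can fail.** It is tempting to take $q_s\propto\sqrt{r_s}$, or $q_s\propto\sqrt{r_s/k_s}$ with $k_s$ the expected remaining cost. Consider two stages with costs $\eta$ and $1$, with $r_0=1/4$ and $r_1=\eta$. Both rules give a product of order $\sqrt\eta$ in (4), while $\Gamma^2$ is of order $\eta$. Their loss is unbounded as $\eta\to0$.

**Scope.** The factor two is a worst-case guarantee and is most informative when large savings are possible. We report no experiments. Our costs count agent execution only, and the selection step of Algorithm 1 searches over $\mathcal F$.

## A CLOCK PROCEDURE

Write $f_s(Y)$ for the probability that $f_s$ assigns to the realized outcome.

**Algorithm 1** Learned clock evaluator

**Input:** Accuracy $w$, level $\alpha$, class $\mathcal F$, and bounds $C,\zeta$.

Take $\beta$ from (7) and set $b=\sqrt{C/\beta}$. For $f\in\mathcal F$, let $W_s^f=\min\{\sqrt{A_s^f},b\}$, $W_{-1}^f=0$, and $\omega_s^f=(W_s^f-W_{s-1}^f)/b$.

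1. Complete $m=\lceil(d+1)/\beta\rceil$ runs. Let $\bar X(f,g)$ be the average over these runs of
$$X(f,g)=\sum_s\omega_s^f\,\frac{\sqrt{g_s(Y)}-\sqrt{f_s(Y)}}{\sqrt{g_s(Y)}+\sqrt{f_s(Y)}},$$
with $0/0=0$. Choose $\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\bar X(f,g)$. Use the predictor $\hat f$ and $W=W^{\hat f}$ below.
2. Set $\theta=\min\{bw,\min_{H_0}W_0\}$, $\epsilon=\theta/b$, and $Q_s=\theta/W_s$. This is the policy (2) with $\lambda=\theta^{-2}$.
3. Score $n_1=\lceil\ell/(\epsilon w)\rceil$ fresh tasks by (3). Let $\bar U$ be the average of $\psi^2$, and set $\hat U=(\sqrt{\bar U}+\sqrt{2w/\epsilon})^2$.
4. Score $n_2=\lceil2\ell\hat U/w^2+\ell/(\epsilon w)\rceil$ fresh tasks and return their average score.

## B CONNECTION TO EXISTING LITERATURE

**Task selection.** Active inference uses predicted uncertainty to choose which outcomes to acquire (Zrnic and Candès, 2024; Wu et al., 2026a,b). Angelopoulos et al. (2025) derive cost-optimal probabilities for one cheap and one expensive rater. These designs make one acquisition decision per item, so no planning along a trajectory is required.

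**Randomized truncation.** Optimal truncation probabilities that depend on the stage number are known for unbiased Monte Carlo (Rhee and Glynn, 2015; Beatson and Adams, 2019). The product in (4) is the usual criterion in that literature. Prangle (2016) lets continuation depend on a partial simulation and tunes it using forecasts of both the outcome and the remaining time. These works optimize within specified families of estimators.

**Stopping without planning.** Ma and Tzamos (2023) minimize elapsed time plus the value of a supermartingale at a stopping time. Their rules track the integral of its reciprocal and have competitive ratios $2$ (deterministic) and $e/(e-1)$ (randomized). The clock is their statistic applied to $r_s$, and their analysis is the closest precedent for Lemma 2. Their problem involves no estimator, confidence guarantee, or adaptation across runs, and their constant two refers to a different objective.

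**Relation to ACES and sources of the tools.** We take from ACES the model, the score (3), and the identities (10). The score belongs to the augmented inverse-probability family of Robins et al. (1994). Lemma 1 is a multistage adaptive bound of the type introduced by Godambe and Joshi (1965). The change-of-measure method is standard (Kaufmann et al., 2016). Steps 3 and 4 follow the plan of Dagum et al. (2000). Step 1 uses the test statistic of Baraud and Birgé (2018), with each predictor tested at stages weighted by its own clock.

## C PROOFS OF THE MAIN RESULTS

### C.1 Preliminaries

**An exchange identity.** Martingale orthogonality gives $r_j=\mathbb E[\sum_{s\ge j}v_s\mid\mathcal H_j]$. Hence, for adapted $x_j\ge0$,

$$\mathbb E\sum_j r_jx_j=\mathbb E\sum_s v_s\sum_{j\le s}x_j.\tag{9}$$

**The score.** Let $Q$ be a profile with values in $[\epsilon,1]$. Given the complete run, $M_s=R_s/Q_{s-1}$ is a martingale whose increments $M_{s+1}-M_s$ have second moments $1/Q_s-1/Q_{s-1}$. Summation by parts gives $\psi-Y=\sum_s(M_{s+1}-M_s)(Y-f_s)$. If $\tau$ is the last observed stage, it also gives $\psi=f_\tau/Q_{\tau-1}-\sum_{s<\tau}f_s(1/Q_s-1/Q_{s-1})$. Therefore

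$$\mathbb E\psi=\mu,\qquad 1-\tfrac1\epsilon\le\psi\le\tfrac1\epsilon,\qquad \mathbb E\psi^2=\mu+\mathbb E\sum_s\Big(\frac1{Q_s}-\frac1{Q_{s-1}}\Big)(Y-f_s)^2.\tag{10}$$

When $f=p$, Equation (9) shows that the variance and expected cost per task are

$$V(Q)=\mathrm{Var}(p_0)+\mathbb E\sum_s v_s/Q_s,\qquad K(Q)=\mathbb E\sum_s c_sQ_s.$$

**Occupancy.** Fix an evaluator with finite expected cost under $P$. For an unfinished history $h$ with $P(h)>0$, let $N(h)P(h)$ be the expected number of runs it extends from $h$. Write $N_s=N(\mathcal H_s)$. For any function $x$ of histories, the expected sum of $x$ over the histories extended is $\mathbb E\sum_sN_sx_s$. In particular, the expected cost is $\mathbb E\sum_sN_sc_s$.

By Assumption 1, a stage bought at $h$ has conditional law $P(\cdot\mid h)$ given everything seen earlier. The expected number of arrivals at a child $h'$ of $h$ is thus $N(h)P(h')$. Each arrival is extended at most once, so $N(h')\le N(h)$. Hence $N$ is a profile.

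**The optimal profile.** Optimizing over the scale of $q$ in (4) gives

$$2\Gamma_*=\min_q\ \mathbb E\sum_s\big(v_s/q_s+c_sq_s\big),\tag{11}$$

where $q$ ranges over all profiles. Allowing zeros does not change the infimum, since a small constant can be added to $q$. The objective is lower semicontinuous and coercive on the support of $P$, so a minimizer $q^*$ exists. Set $q^*=0$ off the support. Differentiating along multiples of $q^*$, and along $q^*+tN$ at $t=0^+$, yields

$$\mathbb E\sum_s\frac{v_s}{q_s^*}=\mathbb E\sum_sc_sq_s^*=\Gamma_*,\qquad \mathbb E\sum_sN_s\frac{v_s}{(q_s^*)^2}\le\mathbb E\sum_sN_sc_s\quad\text{for every profile }N.\tag{12}$$

### C.2 Proof of Theorem 1

**Lemma 1.** *For an unbiased evaluator on $n$ tasks, $q=N/n$ takes values in $(0,1]$ on the support of $P$. The expected cost is $nK(q)$, and $\mathrm{Var}(\hat\mu)\ge V(q)/n$.*

*Proof.* The cost formula and the bound $q\le1$ follow from the definition of $N$. For any complete run $u$, let $m_i(u)$ be the mean of $\hat\mu-\mu$ when run $i$ is set to $u$ and the others are drawn from $P$. Apply unbiasedness to $(1-t)P+t\delta_u$ and differentiate the resulting polynomial identity at $t=0$. This gives

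$$\sum_{i=1}^n m_i(u)=Y(u)-\mu.\tag{13}$$

Suppose $q$ vanished at the last unfinished history of a run $u$ in the support. Then changing the outcome of $u$ would change no $m_i(u)$, contradicting (13). By monotonicity, $q>0$ on the support.

We may assume that $\hat\mu$ has finite variance. Let $R_{i,s+1}$ indicate that the evaluator buys stage $s+1$ of run $i$, and put

$$G=\sum_{i=1}^n\Big(p_{i,0}-\mu+\sum_sR_{i,s+1}\frac{\Delta_{i,s}}{q_{i,s}}\Big).$$

In the order of observation, these terms are martingale differences. Hence

$$\mathbb EG^2=n\mathrm{Var}(p_0)+\mathbb E\sum_sN_sv_s/q_s^2=nV(q).$$

The variable $(\hat\mu-\mu)(1-R_{i,s+1})$ is determined by $\mathcal H_{i,s}$, the other runs, and the evaluator's random seed. It is therefore orthogonal to $\Delta_{i,s}/q_{i,s}$, and we may replace every $R_{i,s+1}$ by one when computing $\mathbb E[(\hat\mu-\mu)G]$. By (13),

$$\mathbb E[(\hat\mu-\mu)G]=\mathbb E\Big[(Y-\mu)\Big(p_0-\mu+\sum_s\Delta_s/q_s\Big)\Big]=V(q).$$

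Cauchy–Schwarz gives $V(q)^2\le\mathrm{Var}(\hat\mu)\,nV(q)$. □

**Lemma 2.** *Let $Q$ be the policy (2) with $f=p$. Every profile $q$ with values in $[\epsilon,1]$ satisfies*

$$V(Q)+\tfrac\lambda2K(Q)\le V(q)+\lambda K(q).$$

*Proof.* Put $x_j=c_j/r_j$ when $r_j>0$, and $x_j=0$ otherwise. Consider a history in the support with $v_s>0$. All of $r_0,\dots,r_s$ are positive, so $A_s=\sum_{j\le s}x_j$.

By (2), $Q_j\sqrt{A_j}$ is nondecreasing in $j$. Also $x_j/\sqrt{A_j}\le2(\sqrt{A_j}-\sqrt{A_{j-1}})$, with $A_{-1}=0$. Together these give $\sum_{j\le s}Q_jx_j\le2Q_sA_s$. Since $Q_s$ minimizes $1/y+\lambda A_sy$ over $y\in[\epsilon,1]$, and $q$ is nonincreasing,

$$\frac1{Q_s}+\frac\lambda2\sum_{j\le s}Q_jx_j\ \le\ \frac1{Q_s}+\lambda Q_sA_s\ \le\ \frac1{q_s}+\lambda q_sA_s\ \le\ \frac1{q_s}+\lambda\sum_{j\le s}q_jx_j.$$

Multiply by $v_s$, sum, take expectations, and apply (9). This proves the claim with costs counted only where $r_j>0$. Where $r_j=0$ we have $Q_j=\epsilon\le q_j$, so the remaining costs preserve the inequality. □

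*Proof of Theorem 1.* Take $q$ from Lemma 1, and let $\epsilon$ be any positive lower bound on it. The variance $V(Q)$ is continuous in $\lambda$. It equals $V(1)\le V(q)$ for small $\lambda$, and $V(\epsilon)\ge V(q)$ for large $\lambda$. Choose $\lambda$ with $V(Q)=V(q)$. Lemma 2 then gives $K(Q)\le2K(q)$.

For the last assertion, let $\bar Y=n^{-1}\sum_iY_i$. Equation (13) gives $\mathrm{Cov}(\hat\mu,\bar Y)=\mathrm{Var}(Y)/n$. Thus $\mathbb E(\hat\mu-\bar Y)^2=\mathrm{Var}(\hat\mu)-\mathrm{Var}(Y)/n$ for both evaluators. □

### C.3 Proof of Theorem 2

**Comparison of $\Gamma$ and $\Gamma_*$.** By (9) and monotonicity, the objective in (11) is at least $\mathbb E\sum_sv_s(1/q_s+q_sA_s)\ge2\Gamma$. For $q_s=A_s^{-1/2}$, we have $\mathbb E\sum_sv_s/q_s=\Gamma$. Equation (9) and the bound $\sum_{j\le s}x_j/\sqrt{A_j}\le2\sqrt{A_s}$ from Lemma 2 give $\mathbb E\sum_sc_sq_s\le2\Gamma$. Substituting $q/\sqrt2$ in (11) proves $\Gamma_*\le\sqrt2\,\Gamma$.

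**The upper bound.** The following lemma is also used for Theorem 3.

**Lemma 3.** *Let $f$ be any predictor, and let $W$ be any nondecreasing adapted process with values in $(0,b]$. Put $W_{-1}=0$, $\delta_s=W_s-W_{s-1}$, and*

$$\mathsf V=\mathbb E\sum_s\delta_s(Y-f_s)^2,\qquad \mathsf K=\mathbb E\sum_sc_s/W_s.$$

*Steps 2–4 of Algorithm 1, applied to $(f,W)$, are $(w,\alpha)$-accurate. For every $\gamma\in(0,1]$, their expected cost is at most*

$$\frac{2\ell}{w^2}\Big((1+\gamma)\mathsf V+\frac{8bw}\gamma\Big)\mathsf K.$$

*Proof.* Fix any law and put $U=\mathbb E\psi^2$. By (10), $\mathbb E\psi^4\le U/\epsilon^2$ and $|\psi-\mu|\le1/\epsilon$. An average of $n$ independent copies of a variable $Z\ge0$ falls more than $t$ below its mean with probability at most $\exp\{-nt^2/(2\mathbb EZ^2)\}$ (Maurer, 2003). Thus, with probability at least $1-e^{-\ell}$, we have $U\le\bar U+\sqrt{2Uw/\epsilon}$, which implies $U\le\hat U$.

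On this event, Bernstein's inequality bounds the failure probability of Step 4 by

$$2\exp\Big\{-\frac{n_2w^2}{2U+2w/(3\epsilon)}\Big\}\le2e^{-\ell}.$$

The total failure probability is at most $3e^{-\ell}=\alpha$.

For the cost, (10) and $\epsilon\le w$ give $U\le w/\epsilon+\mathsf V/\theta$. Also $\mathbb E\hat U\le(1+\gamma)U+4w/(\gamma\epsilon)$. Since $\ell/(\epsilon w)\ge1$,

$$\mathbb E[n_1+n_2]\le\frac{2\ell}{w^2}\Big(\mathbb E\hat U+\frac{2w}\epsilon\Big)\le\frac{2\ell}{w^2\theta}\Big((1+\gamma)\mathsf V+\frac{8bw}\gamma\Big).$$

Each fresh task has expected cost $\theta\mathsf K$. □

Apply the lemma with $f=p$, $b=\sqrt{\bar C/w}$, and $W_s=\min\{1/q_s^*,b\}$. By (9) and (12), $\mathsf V\le\Gamma_*$ and $\mathsf K\le\Gamma_*+\sqrt{\bar Cw}$. This proves the upper bound in (5).

**The leading lower bound.** Consider an accurate evaluator with finite expected cost $B$ under $P$. Put $\eta=\gamma/2$ and $k=\sqrt{\bar Cw/(4\eta)}$. The claimed bound is zero unless $\gamma<1$ and $\Gamma_*>2k$, so assume both. Define

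$$t=\frac w{\Gamma_*-k},\qquad a_s=\min\{t/q_s^*,\eta\},\qquad L_s^\pm=1\pm\sum_{j<s}a_j\Delta_j.$$

The process $a$ is nondecreasing. With $a_{-1}=0$, summation by parts gives

$$\Big|\sum_{j<s}a_j\Delta_j\Big|=\Big|\sum_{j<s}(a_j-a_{j-1})(p_s-p_j)\Big|\le\eta,$$

whatever the length of the run. Hence $L^\pm$ are positive martingales, and $dP_\pm=L_T^\pm\,dP$ defines two laws with the same task distribution as $P$.

Their success rates are $\mu\pm\mathbb E\sum_sa_sv_s$. Use $\min\{x,\eta\}\ge x-x^2/(4\eta)$ and (12) with $N\equiv1$ to obtain

$$\mathbb E\sum_sa_sv_s\ge t\Gamma_*-\frac{t^2\bar C}{4\eta}=t\Big(\Gamma_*-\frac{k^2}{\Gamma_*-k}\Big)>w.$$

Accuracy therefore implies $P_+(\hat\mu\le\mu)\le\alpha$ and $P_-(\hat\mu>\mu)\le\alpha$. Let $\Lambda_\pm$ be the likelihood ratios of the evaluator's transcript under $P_\pm$ relative to $P$. Then $\mathbb E\min\{\Lambda_+,\Lambda_-\}\le2\alpha$, and Jensen's inequality gives

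$$\mathbb E\max_\pm(-\log\Lambda_\pm)\ge\log(1/(2\alpha)).\tag{14}$$

Each purchased stage multiplies $\Lambda_\pm$ by $1+\xi^\pm$, where $\xi^\pm=\pm a_s\Delta_s/L_s^\pm$. Under $P$ these are martingale differences, bounded in absolute value by $\eta/(1-\eta)$. Their expected sum of squares over all purchases is at most $I/(1-\eta)^2$, where (12) gives

$$I:=\mathbb E\sum_sN_sa_s^2v_s\le t^2B.$$

Each of the two sums $\sum\xi^\pm$ is centered, so its negative part has mean at most $\sqrt I/\{2(1-\eta)\}$. We also have

$$-\log(1+\xi^\pm)\le-\xi^\pm+\frac{(\xi^\pm)^2}{2(1-|\xi^\pm|)}\le-\xi^\pm+\frac{a_s^2\Delta_s^2}{2(1-\eta)(1-2\eta)}.$$

The left side of (14) is thus at most $y+y^2/2$, where $y=\sqrt I/(1-\gamma)$. It follows that $y\ge z$, and so

$$B\ge\frac I{t^2}\ge\frac{z^2}{w^2}(1-\gamma)^2(\Gamma_*-k)^2.$$

This implies the lower bound in (5).

**The cost of verification.** Now suppose $w\le\bar C^2/(48\,\mathbb ES^2)$. Since $N$ is a profile, $B\ge\mathbb E[N_{T-1}S]$. The event $E=\{N_{T-1}\le2B/\bar C\}$ therefore satisfies $\mathbb E[S\mathbf 1_E]\ge\bar C/2$. By Cauchy–Schwarz, $P(E)\ge\bar C^2/(4\,\mathbb ES^2)\ge12w$. Choose $y_0\in\{0,1\}$ so that $E'=E\cap\{Y=y_0\}$ has probability at least $6w$.

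Form $P'$ by changing the outcome of each run in $E'$ with probability $\pi=3w/P(E')\le1/2$. This moves the success rate by $3w$ and preserves the probability of every unfinished history. The ratio $P(u)/P'(u)$ equals $1/(1-\pi)$ on $E'$ and is at most one elsewhere. By the chain rule, the Kullback–Leibler divergence of the transcript law under $P$ from that under $P'$ is at most

$$\mathbb E[N_{T-1}\mathbf 1_{E'}]\log\frac1{1-\pi}\le\frac{2B}{\bar C}\,P(E')\,2\pi=\frac{12Bw}{\bar C}.$$

The event $\{|\hat\mu-\mu|\le w\}$ has probability at least $1-\alpha$ under $P$ and at most $\alpha$ under $P'$. Data processing gives

$$B\ge\frac{\bar C}{12w}(1-2\alpha)\log\frac{1-\alpha}\alpha.$$

For $\alpha\le1/4$, the quantities $z^2$, $\ell$, and $(1-2\alpha)\log\frac{1-\alpha}\alpha$ are all of order $\log(1/\alpha)$. Combining the last bound with (5) at $\gamma=1/2$ proves (6). □

### C.4 Proof of Theorem 3

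Accuracy follows from Lemma 3 after conditioning on Step 1. To bound the cost, define

$$D_f(g)=\mathbb E\sum_s\omega_s^f\,\mathsf h^2(g_s,p_s).$$

This is the error of $g$ at the stages where the clock of $f$ advances. We show that the performance of $f$ is controlled by $D_f(f)$, and that Step 1 makes this quantity small.

**Lemma 4.** *Let $f$ be any predictor, let $W=W^f$, and let $\gamma\in(0,1]$. Put $\Theta=(1+\gamma)^2\Gamma_*+20\,bD_f(f)/\gamma$. Then $\mathsf V\le\Theta$ and $\mathsf K\le2\Theta+\bar C/b$.*

*Proof.* Put $\hat r_s=f_s(1-f_s)$, $e_s^2=2\mathsf h^2(f_s,p_s)$, and $\mathsf E=\mathbb E\sum_s\delta_se_s^2=2bD_f(f)$. Writing $p_s=\sin^2\phi$ and $f_s=\sin^2\phi'$ with angles in $[0,\pi/2]$ gives

$$(p_s-f_s)^2+(\sqrt{r_s}-\sqrt{\hat r_s})^2=\sin^2(\phi-\phi')\le2\{1-\cos(\phi-\phi')\}=e_s^2.$$

In particular,

$$r_s\le(1+\gamma)\hat r_s+2e_s^2/\gamma,\qquad \hat r_s\le(1+\gamma)r_s+2e_s^2/\gamma.\tag{15}$$

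By (9), $J:=\mathbb E\sum_sr_s\delta_s=\mathbb E\sum_sv_sW_s$. To bound $J$, introduce the profile $u_s=\min\{q_s^*,2/W_s\}$. Checking the two cases of the minimum, and then using monotonicity, gives

$$2W_s\le\frac1{q_s^*}+u_sW_s^2\le\frac1{q_s^*}+\sum_{j\le s}u_j(W_j^2-W_{j-1}^2).$$

Multiply by $v_s$ and apply (9) and (12) to get

$$2J\le\Gamma_*+\mathbb E\sum_jr_ju_j(W_j^2-W_{j-1}^2).$$

The definition of the clock gives $\hat r_j(W_j^2-W_{j-1}^2)\le c_j$, and the definition of $u$ gives $u_j(W_j^2-W_{j-1}^2)\le4\delta_j$. With (15), $u\le q^*$, and (12), we obtain $2J\le(2+\gamma)\Gamma_*+8\mathsf E/\gamma$. Therefore

$$J\le(1+\gamma)\Gamma_*+4\mathsf E/\gamma,\qquad \mathsf V\le J+\mathsf E\le\Theta.$$

If $A_s^f\le b^2$, then $c_s=\hat r_s(W_s^2-W_{s-1}^2)$, so $c_s/W_s\le2\hat r_s\delta_s$. Otherwise $c_s/W_s=c_s/b$. By (15),

$$\mathsf K\le2\{(1+\gamma)J+2\mathsf E/\gamma\}+\bar C/b\le2\Theta+\bar C/b.\qquad\square$$

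**Lemma 5.** *Under Assumption 3, $\mathbb E[D_{\hat f}(\hat f)^2]=O(\beta^2)$, with a universal constant.*

*Proof.* For $x\in[0,b)$, let $\tau(x)$ be the first $s<T$ with $W_s^f>x$, or $T$ if there is none. Since $f^\circ_T=p_T$,

$$D_f(f^\circ)=\frac1b\int_0^b\mathbb E\big[\mathsf h^2(f^\circ_{\tau(x)},p_{\tau(x)})\big]\,dx\le\zeta\qquad\text{for every }f.$$

We use Proposition 3 of Baraud and Birgé (2018) in the following special case. Let $Y$ be Bernoulli$(p)$, let $a,a'\in[0,1]$, and put $\varphi=(\sqrt{a'(Y)}-\sqrt{a(Y)})/(\sqrt{a'(Y)}+\sqrt{a(Y)})$, with $0/0=0$. Then

$$\mathbb E\varphi\le4\mathsf h^2(p,a)-\tfrac38\mathsf h^2(p,a'),\qquad \mathbb E\varphi^2\le3\sqrt2\,\{\mathsf h^2(p,a)+\mathsf h^2(p,a')\}.$$

Apply these bounds conditionally on each $\mathcal H_s$. The weights $\omega_s^f$ are adapted and sum to at most one, so Jensen's inequality controls the square of each weighted sum. For either of the pairs

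$$(Z,D)=\big(X(f^\circ,g),\,D_{f^\circ}(g)\big)\quad\text{or}\quad(Z,D)=\big(-X(f,f^\circ),\,D_f(f)\big),$$

we get $|Z|\le1$, $\mathbb EZ\le4\zeta-\frac38D$, and $\mathbb EZ^2\le3\sqrt2(\zeta+D)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb Ee^{Z/24}\le\exp\big\{(5\zeta-\tfrac3{16}D)/24\big\}.$$

Fix $x>0$ and put $t_x=5\zeta+24(d+x)/m$. By Chernoff's bound and a union bound, with probability at least $1-2e^{-x}$, all $f,g\in\mathcal F$ satisfy

$$\bar X(f^\circ,g)\le t_x,\qquad \bar X(f,f^\circ)\ge\tfrac3{16}D_f(f)-t_x.$$

The choice of $\hat f$ gives $\bar X(\hat f,f^\circ)\le\max_g\bar X(f^\circ,g)$. On this event, therefore, $\frac3{16}D_{\hat f}(\hat f)\le2t_x\le58\beta(1+x)$. Integrating the tail proves the lemma. □

*Proof of Theorem 3.* We have $w\le\beta$ and $\bar C/b\le b\beta=\sqrt{C\beta}$. Given Step 1, Lemmas 3 and 4 bound the expected cost of the remaining steps by

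$$\frac{4\ell}{w^2}\Big((1+\gamma)^3\Gamma_*+\frac{40\,bD_{\hat f}(\hat f)+8b\beta}\gamma\Big)^2.$$

By Minkowski's inequality and Lemma 5, the expectation of this bound is at most $4\ell w^{-2}\{(1+\gamma)^3\Gamma_*+O(\sqrt{C\beta}/\gamma)\}^2$.

Since $\beta^2\ell/w^2\ge d+\ell\ge d+1$ and $\beta\ell/w^2\ge1$, we have $m\le2\beta\ell/w^2$. Step 1 thus costs at most $2C\beta\ell/w^2$ in expectation, which is absorbed in the error term. Replacing $\gamma$ by $\gamma/7$ gives (7). □

### C.5 Proof of Theorem 4

**The construction for (a) and (b).** Every stage costs one, and $H_0$ is blank. The first stage reveals a uniform label $x\in\{1,\dots,M\}$. The run then takes $J\le L$ further stages. These are blank except for the last, which reveals a fair coin $Y$. Thus $p_s=1/2$ before completion.

Let $\pi$ be the distribution on $\{1,\dots,L\}$ with $\pi(J\ge j)=j^{-1/2}$. Define

$$g(j)=\sqrt{\pi(J\ge j)/\pi(J=j)},\qquad m_1=\mathbb E_\pi\sqrt J,\qquad m_2=\mathbb E_\pi g(J).$$

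For $j<L$ we have $\pi(J=j)=\frac12j^{-3/2}(1+O(1/j))$. Hence $m_1\sim\frac12\log L$ and $m_2\sim\frac1{\sqrt2}\log L$. Fix $L$ so large that $m_2>1$ and

$$(m_2-1)^2>\rho\,(m_1+1)(m_1+2).\tag{16}$$

For a table $\mathsf t:\{1,\dots,M\}\to\{1,\dots,L\}$, let $P_{\mathsf t}$ be the law with $J=\mathsf t(x)$. Let $P_\circ$ be the law under which $J\sim\pi$ independently of $x$. Our family consists of those $P_{\mathsf t}$ under which $\mathbb E\sqrt J\le m_1+1$ and $\mathbb Eg(J)\ge m_2-1$. For such a law, the profile with $q_0=1$ and $q_s=\mathsf t(x)^{-1/2}$ for $s\ge1$ has

$$V(q)\le(m_1+1)/4,\qquad K(q)\le m_1+2.\tag{17}$$

Now draw the entries of $\mathsf t$ independently from $\pi$. As $M\to\infty$, the law $P_{\mathsf t}$ belongs to the family with probability tending to one. Moreover, after averaging over $\mathsf t$, any $k$ runs can be coupled with $k$ runs from $P_\circ$ so that they agree unless a label repeats. That event has probability at most $k^2/M$.

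**Proof of (a).** Set $\sigma^2=(m_1+1)/(4n)$ and $B=n(m_1+2)$. Equation (17) proves the first claim.

Consider an unbiased evaluator with variance at most $\sigma^2$ throughout the family, and let $I$ be the sum of $g(J)^2$ over the runs it completes. Under a member $P_{\mathsf t}$, we have $v_{T-1}=1/4$ and all other $v_s$ vanish. Lemma 1 gives $\mathbb E[1/N_{T-1}]\le4\sigma^2$. By Cauchy–Schwarz and (16),

$$\mathbb EI=\mathbb E[N_{T-1}g(J)^2]\ge\frac{(m_2-1)^2}{4\sigma^2}>\rho B.$$

Under $P_\circ$, buying the $j$th stage after the label completes the run with probability $g(j)^{-2}$. Each such purchase adds one to $I$ in expectation, so the expected cost under $P_\circ$ is at least the mean of $I$ under $P_\circ$.

Both $I$ and the cost are bounded in terms of $n$ and $L$ alone. The coupling therefore shows that the largest expected cost over the family is at least $(m_2-1)^2/(4\sigma^2)-o(1)$ as $M\to\infty$, uniformly over evaluators. A large $M$ proves (a).

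**Proof of (b).** Under $P_\circ$, Cauchy–Schwarz in (4) gives $\Gamma_*\ge\mathbb E\sum_s\sqrt{v_s}=m_2/2$. On the family, (17) gives $\Gamma_*^2\le(m_1+1)(m_1+2)/4$. All these laws have $\bar C\le L+1$. By (5) and (16), for all sufficiently small $w,\alpha$ there are $B_1<B_2$, independent of $M$, such that

$$\rho\,\mathrm{OPT}(P_{\mathsf t},w,\alpha)\le B_1\ \text{ on the family},\qquad \mathrm{OPT}(P_\circ,w,2\alpha)\ge B_2.$$

Suppose an accurate evaluator has expected cost at most $B_1$ throughout the family. Interrupt it if it is about to spend more than $k$, and in that case average $\lceil\ell/w^2\rceil$ fresh complete runs. These cost at most $F=(L+1)\lceil\ell/w^2\rceil$.

By Hoeffding's inequality, the modified evaluator is $(w,2\alpha)$-accurate. It never spends more than $k+F$, so it starts at most $k+F$ runs. By Markov's inequality, its expected cost on the family is at most $B_1(1+F/k)$. Choose $k$ so that this is below $B_2$. For $M$ large, independently of the evaluator, the coupling puts its expected cost under $P_\circ$ below $B_2$ as well. This is a contradiction.

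**Proof of (c).** Put $a=26w\sqrt{D/\ell}\le1$, and let every run have one stage. Each task $x\in\{1,\dots,D\}$ has probability $a/D$, cost one, and a fixed outcome $y_x$. One further task has probability $1-a$, cost $a$, and outcome zero. Let $\mathcal F$ contain the $2^D$ corresponding predictors. Every such law has $p\in\mathcal F$, $\Gamma=0$, and $\bar C\le2a$.

Suppose the expected cost is at most $D/4$ for every $y$, and draw $y$ uniformly. With probability at least $1/2$, the number $k$ of unseen outcomes is at least $D/2$. Given such a transcript, $\mu$ equals a known constant plus $a/(2D)$ times a sum of $k$ independent signs.

Divide the signs into $j=\lfloor\ell/5\rfloor\ge\ell/10$ blocks, each of size at least $k/(2j)$. By the Paley–Zygmund inequality and symmetry, a block sum is at least half the square root of the block size with probability at least $3/32$. Thus the total is at least $\sqrt{jk/8}\ge\sqrt{D\ell/160}$ with probability at least $(3/32)^j\ge e^{-\ell/2}>2\alpha$.

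On this event, $\mu$ exceeds the known constant by at least $13w/\sqrt{160}>w$. The opposite deviation is equally likely, and any estimate fails on one of the two events. The overall failure probability then exceeds $\alpha$, which is a contradiction. Hence some $y$ has expected cost above $D/4\ge\bar C\sqrt{D\ell}/(208w)$. □
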